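\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}
\newtheorem{propo}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\betab}{\boldsymbol{\beta}}
\newcommand{\etab}{\boldsymbol{\eta}}
\newcommand{\ks}{\kappa_\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\sg}{\varsigma}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\title{Multiple Descent in Binary Classification:\\ Peaks Created by the Loss Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

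\begin{document}
\maketitle

\begin{abstract}
Kini and Thrampoulidis showed that replacing logistic loss by square loss moves the peak of the double-descent curve from the separability threshold to $p=n$. We ask where a convex loss can put peaks, and how many. We keep their isotropic Gaussian models and use no regularization. We prove that a single smooth, strongly convex loss can create peaks arbitrarily close to any finite set of ratios $p/n$ between the two thresholds. When all features carry equal signal, any finite subset of $(0,1)$ is possible. Convexity also imposes limits that are uniform over losses. The risk curve is H\"older continuous with exponent $1/2$, and this exponent is optimal. On compact intervals that avoid $0$ and the two thresholds, its total variation is bounded. Consequently, on every compact interval between the thresholds, the largest possible number of peaks of depth $\eps$ is $\Theta(1/\eps)$.
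\end{abstract}

\section{Introduction}

\subsection{Motivation}
Train a linear classifier with $p$ parameters on $n$ samples with isotropic Gaussian features, and plot its test error against $\kappa=p/n$. Kini and Thrampoulidis \cite{KT} compared the resulting double-descent (DD) curves for two losses. With logistic loss, the peak is at the ratio $\ks<1/2$ where the data become separable \cite{DKT}. With square loss, it is at $\kappa=1$. They also observed that the first curve is much less sensitive to the model size than the second.

These examples suggest that each loss has one threshold, and that changing the loss moves one peak. We show that this picture fails for general convex losses. The data stay isotropic and the training problem has a unique solution, yet the loss can create any number of peaks. It is then natural to ask how irregular the curve of a convex loss can be.

\subsection{Contributions}
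All results hold for both data models of \cite{KT} and at every signal-to-noise ratio.
\begin{enumerate}
\item \emph{Location.} Peaks can be prescribed, to any accuracy, at finitely many points of $(\ks,1)$. This holds when $p$ varies and when $n$ varies. Under the linear feature selection model, they can be prescribed anywhere in $(0,1)$. See Proposition \ref{p:loc}.
\item \emph{Number.} On each compact interval in $(0,1)\setminus\{\ks\}$, the total variation of the curve has a bound that does not depend on the loss. Wherever we can prescribe peaks, this gives the exact order $1/\eps$ for the largest number of peaks of depth $\eps$. See Proposition \ref{p:num}.
\item \emph{Stability.} Away from $\kappa=0$, changing $\kappa$ by $\delta$ changes the error by $O(\sqrt\delta)$, uniformly over losses and across $\ks$. The square root cannot be improved on any interval. See Proposition \ref{p:hol}.
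\end{enumerate}

\subsection{Related works}
Several sources of multiple descent are known. They include anisotropic or heterogeneous covariances \cite{NVKM,MG,HYLA,MD}, nonlinear feature maps \cite{LRZ,ASB}, and $\ell_1$-norm interpolation \cite{LW}. Closest in spirit are \cite{CMBK} and \cite{MD}, which place peaks at will by designing the data distribution for square loss. We fix the distribution and design the loss. We borrow the idea of widely separated scales from the covariance constructions. Kim \cite{Kim} studies general convex losses by the replica method and identifies peaks with jamming transitions; the additional peaks there come from correlated features. To our knowledge, neither the placement of peaks through the loss nor the uniform bounds above have appeared before.

We rely on the known asymptotics of convex empirical risk minimization at a fixed $\kappa$ \cite{TPT,ML}. Those papers optimize the loss for a given $\kappa$, whereas we follow one loss as $\kappa$ varies. The threshold $\ks$ is from \cite{CS,DKT,MRSY}. Solving the limiting equations through a convex program in a Hilbert space, as in Lemma \ref{l:sol}, is an idea from \cite{MRSY,BK}.

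\section{Learning model}

\subsection{Two data models}
Let $\etab_0\in\R^d$ have norm $r>0$. In the \emph{logistic model}, $\x\sim\mathcal N(0,\mathbf I_d)$, and the label $y\in\{\pm1\}$ equals $1$ with probability $f(\x^T\etab_0)$, where $f(t)=(1+e^{-t})^{-1}$. In the \emph{Gaussian mixture (GM) model}, $\x\sim\mathcal N(y\etab_0,\mathbf I_d)$ given $y$.

\subsection{Training data and feature selection}
The learner sees $n$ independent pairs $(\w_i,y_i)$, where $\w_i$ holds the first $p$ coordinates of $\x_i$. Let $\betab_0$ hold the first $p$ coordinates of $\etab_0$. We take $n\to\infty$ with $p/n\to\kappa$ and $\|\betab_0\|=s(\kappa)\in(0,r]$. Throughout, $s$ is $C^2$ on $(0,1)$, and
\begin{equation}\label{e:prof}
s(\kappa)\quad\text{and}\quad \xi(\kappa):=\kappa/s^2(\kappa)\quad\text{are nondecreasing.}
\end{equation}
Thus added features do not raise the average signal per feature. This covers both rules of \cite{KT}: the \emph{linear model} $s^2=r^2\kappa/\zeta$ with $\zeta\ge1$, for which $\xi$ is constant, and the \emph{polynomial model} $s^2=r^2(1-(1+\kappa)^{-\gamma})$. It also covers constant $s$, which describes fixed features and varying $n$.

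\subsection{Classification algorithm}
Let $\Lc$ be the class of $C^\infty$ losses with
\[
\ell(1)=\ell'(1)=0,\qquad 0<\inf\ell''\le\sup\ell''<\infty .
\]
We run gradient descent from the origin, with a small constant step, on $\frac1n\sum_i\ell(y_i\w_i^T\betab)$. Its limit $\widehat\betab$ has test error $\Rc(\widehat\betab)=\mathbb P(y\w^T\widehat\betab<0)$, where $(\w,y)$ is a new sample.

For $p\ge n$, the limit is the minimum-norm interpolator for every $\ell\in\Lc$, so the curve is the square-loss curve of \cite{KT}. We therefore study $\kappa<1$, where $\widehat\betab$ is the unique minimizer of the empirical risk.

\section{Sharp Asymptotics}

\subsection{Asymptotic setting}
Let $\phi$ be the standard normal density and $Z\sim\mathcal N(0,1)$. If $\|\betab\|=1$ and $\betab^T\betab_0=z$, the margin $U=y\w^T\betab$ has density
\[
\pi_z(v)=\phi(v-z)\quad\text{(GM)},\qquad
\pi_z(v)=2\phi(v)\,\E f\big(zv+\sqrt{r^2-z^2}\,Z\big)\quad\text{(logistic)}.
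\]
The test error is then $\Qc(z):=\int_{-\infty}^0\pi_z$. We write $\E_z$ for expectation over $U\sim\pi_z$. Let $V\sim\pi_s$ and $H\sim\mathcal N(0,1)$ be independent. Splitting $\betab$ along $\betab_0$ and its orthogonal complement shows that
\begin{equation}\label{e:z}
\frac{\mu V+\alpha H}{\varrho}\sim\pi_z,\qquad\text{where }\varrho=\sqrt{\mu^2+\alpha^2},\quad z=\frac{s\mu}{\varrho}.
\end{equation}

Call a nonincreasing $1$-Lipschitz function $a:\R\to\R$ a \emph{profile}. A loss and a number $\lambda>0$ define the profile
\[
a_{\lambda\ell}(v)=\prox_{\lambda\ell}(v)-v,\qquad \prox_{\lambda\ell}(v)=\arg\min_t\big\{\lambda\ell(t)+\tfrac12(t-v)^2\big\}.
\]
Consider the following equations, in which $\alpha>0$ and $a$ is evaluated at $\mu V+\alpha H$:
\begin{equation}\label{e:sys}
\E[aV]=0,\qquad \E[aH]=-\kappa\alpha,\qquad \E[a^2]=\kappa\alpha^2 .
\end{equation}

\begin{propo}[Limiting risk; {\cite[Thm.~2.1]{TPT}} for logistic data, {\cite[Thm.~1]{ML}} for GM data]\label{p:known}
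Let $\ell\in\Lc$ and $\kappa\in(0,1)$. Suppose that \eqref{e:sys} with $a=a_{\lambda\ell}$ has a unique solution $(\mu,\alpha,\lambda)$, and that $\mu\ne0$. Then $\Rc(\widehat\betab)$ converges in probability to $\Rc_\ell(\kappa):=\Qc(z)$, with $z$ as in \eqref{e:z}.
\end{propo}

The cited theorems also require a bounded minimizer, which follows here from strong convexity and $\kappa<1$. Lemma \ref{l:sol} shows that the hypothesis on \eqref{e:sys} always holds.

Write $t_\pm=\max(\pm t,0)$. The separability threshold $\ks$ \cite[Prop.~3.1]{DKT} is the unique solution of
\begin{equation}\label{e:g}
\kappa=g(s(\kappa)),\qquad g(s):=\min_{t\in\R}\E(tV+H)_-^2 .
\end{equation}

\subsection{Location and number of peaks}
A \emph{peak of depth} $\eps>0$ is a triple $\kappa^-<\kappa^0<\kappa^+$ with
\[
\Rc_\ell(\kappa^0)\ge\max\{\Rc_\ell(\kappa^-),\Rc_\ell(\kappa^+)\}+\eps .
\]
Let $\mathcal N_\ell(J,\eps)$ be the largest number of such peaks in $J$ whose intervals $(\kappa^-,\kappa^+)$ are disjoint. Set
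\[
\Dc=(0,1)\setminus\{\ks\}\ \text{ for the linear model},\qquad \Dc=(\ks,1)\ \text{ otherwise}.
\]
Intervals $J$ always have positive length. Constants $c,C>0$ may depend on the data model, $r$, $s(\cdot)$ and $J$, but never on $\ell$.

\begin{propo}[Location]\label{p:loc}
For any distinct $\kappa_1,\dots,\kappa_k\in\Dc$ and any $\eta>0$, there is a loss $\ell\in\Lc$ such that $\Rc_\ell$ has a peak inside $(\kappa_j-\eta,\kappa_j+\eta)$ for every $j$.
\end{propo}

\begin{propo}[Number]\label{p:num}
Let $J\subset(0,1)\setminus\{\ks\}$ be a compact interval. Each $\Rc_\ell$ is $C^1$, and
\begin{equation}\label{e:tv}
\sup_{\ell\in\Lc}\int_J|\Rc_\ell'(\kappa)|\,d\kappa<\infty .
\end{equation}
If moreover $J\subset\Dc$, then for all sufficiently small $\eps$,
\[
c/\eps\ \le\ \max_{\ell\in\Lc}\mathcal N_\ell(J,\eps)\ \le\ C/\eps .
\]
\end{propo}

\subsection{Stability}
\begin{propo}[Modulus of continuity]\label{p:hol}
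Let $J=[\kappa_0,1)$ with $\kappa_0>0$. For all $\ell\in\Lc$ and $\kappa,\kappa'\in J$,
\[
|\Rc_\ell(\kappa)-\Rc_\ell(\kappa')|\le C\sqrt{|\kappa-\kappa'|}.
\]
On no subinterval of $(0,1)$ does a bound $o(\sqrt{|\kappa-\kappa'|})$ hold uniformly over $\Lc$. Finally, $\Rc_\ell(\kappa)\to1/2$ as $\kappa\uparrow1$, uniformly over $\Lc$.
\end{propo}

To prove these results, we first find profiles that solve \eqref{e:sys} and have only the slopes $0$ and $-1$. Each admits two perturbations that move $\kappa$ in opposite directions and both lower the error. We then fit finitely many such triples into one convex loss (Appendix \ref{a:con}). The upper bounds are proved in Appendix \ref{a:up}.

\begin{remark}[Decreasing losses]\label{r:dec}
Suppose the feature selection model is linear and all $\kappa_j<\ks$. The construction then also gives a smooth, strictly convex, \emph{decreasing} loss with a logistic tail. At the $3k$ points of the triples, \eqref{e:sys} has unique solutions for this loss, and they display the $k$ peaks. See the end of Appendix \ref{a:con}.
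\end{remark}

\section{Discussion}

\noindent\textbf{On the mechanism:} Above $\ks$, our losses are smoothed versions of
\[
\sum_i M^{-i}\dist(t,I_i),\qquad I_0\supset I_1\supset\cdots,\quad M\gg1 .
\]
Informally, a growing model first moves all training margins into $I_0$, then into $I_1$, and so on. Each stage ends in an interpolation transition of its own, although the training loss reaches zero only at $\kappa=1$. Below $\ks$, the margins cannot all be positive. There the same happens in the dual problem, with the weights $-\ell'(y_i\w_i^T\widehat\betab)$ in place of the margins.

\medskip\noindent\textbf{On the size of the training set:} Take $s$ constant in Proposition \ref{p:loc}. For one isotropic distribution and one loss, more data can then hurt on arbitrarily many separate ranges of $n$ between $p$ and $p/\ks$.

\medskip\noindent\textbf{On sensitivity to the model size:} The square-loss formulae of \cite{KT} have a square-root cusp at $\kappa=1$. Proposition \ref{p:hol} shows that no loss in $\Lc$ is more sensitive than this, up to a constant. It also shows that suitable losses approach this sensitivity at every smaller model size.

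\section{Future work}
Two questions remain open. First, we do not know whether \eqref{e:tv} holds on intervals that contain $\ks$ or extend to $0$ or $1$. Around $\ks$ and near $1$, Proposition \ref{p:hol} gives only $O(\eps^{-2})$ peaks. Second, we prescribe peaks below $\ks$ only for the linear model.

Our losses are also very ill-conditioned, and we have not estimated the constants or the sample sizes at which the peaks become visible. It would be useful to know how large $\sup\ell''/\inf\ell''$ must be to create $k$ peaks.

\appendix
\section{Preliminaries}

Set $\psi_z\equiv1$ for GM data. For logistic data, set
\[
\psi_z(v)=\E f'\big(zv+\sqrt{r^2-z^2}Z\big)\big/\,\E f\big(zv+\sqrt{r^2-z^2}Z\big).
\]

\begin{lem}\label{l:psi}
\textup{(i)} We have $0<\psi_z\le1$, $|\partial_v\psi_z|+|\partial_z\psi_z|\le C(1+|v|)$, and
\[
\partial_z\pi_z=-\partial_v(\psi_z\pi_z),\qquad \partial_v\pi_z=-(v-z\psi_z)\pi_z .
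\]
\textup{(ii)} For $z>0$ and $\sg=\pm1$, the function $\psi_z(\sg v)/v$ is strictly decreasing on $v>0$.
\end{lem}
\begin{proof}
The GM case is immediate. In the logistic case, Gaussian integration by parts gives $\partial_z\E f^{(j)}=v\,\E f^{(j+1)}-z\,\E f^{(j+2)}$. Together with $|f^{(j)}|\le f$ for $j\le3$, this yields (i).

For (ii), $\psi_z(v)=\Theta'(zv)/\Theta(zv)$, where $\Theta$ is the distribution function of a logistic variable plus an independent centered Gaussian. The logistic law is a scale mixture of centered Gaussians \cite{AM}. So $\Theta'$ is even, it decreases on $(0,\infty)$, and $\Theta'(\sqrt{\cdot})$ is log-convex. The case $\sg=1$ follows. For $\sg=-1$ and $t>0$, write
\[
\frac{t\,\Theta(-t)}{\Theta'(t)}=\int_0^\infty\frac{\Theta'(\sqrt{t^2+2u})}{\Theta'(t)}\cdot\frac{t}{\sqrt{t^2+2u}}\,du .
\]
The first factor is nondecreasing in $t$ and the second is strictly increasing.
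\end{proof}

Part (i) gives $\partial_z\E_z h(U)=\E_z[h'(U)\psi_z(U)]$, as well as $\E V>0$ and $\Qc'(z)=-\psi_z(0)\pi_z(0)\in(-1,0)$. We realize all the variables $V=V_s$ as quantiles of one uniform variable. Then
\begin{equation}\label{e:coup}
\partial_sV_s=\psi_s(V_s)\in(0,1].
\end{equation}
Since $\E V>0$, the convex minimization in \eqref{e:g} is solved at some $t>0$. Hence
\begin{equation}\label{e:g2}
g(s)=\min_{0\le z<s}\frac{\E_zU_-^2}{1-z^2/s^2}.
\end{equation}
In particular $g$ is nonincreasing, and $\kappa-g(s(\kappa))$ has the sign of $\kappa-\ks$.

\medskip\noindent\textbf{Normalized equations.} Put $x=\mu/\alpha$ and $W=xV+H$. Define three functions of $W$:
\[
A=a(\alpha W)/\alpha,\qquad T=W+A,\qquad \omega=-dA/dW\in[0,1].
\]
Then \eqref{e:sys} is equivalent to
\begin{equation}\label{e:N}
\E[AV]=0,\qquad\E[AT]=0,\qquad\E A^2=\kappa .
\end{equation}
Integrating by parts in $H$ and in $V$, we see that every solution satisfies
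\begin{equation}\label{e:stein}
-\E[AH]=\E\omega=\kappa,\qquad \kappa x=s\,\E[A\psi_s(V)],\qquad |x|\le s/\sqrt\kappa .
\end{equation}
For $a=a_{\lambda\ell}$ we have $A=-b\,\ell'(\alpha T)$, where $b:=\lambda/\alpha$. Norms of random variables are $L^2$ norms.

\begin{lem}\label{l:sol}
For $\ell\in\Lc$ and $\kappa\in(0,1)$, the system \eqref{e:sys} has a unique solution $(\mu,\alpha,\lambda)$, and $\mu\neq0$. The solutions at $(\kappa,s)$ and $(\tilde\kappa,\tilde s)$ satisfy
\begin{equation}\label{e:two}
\|A-\tilde A\|^2\le|\kappa-\tilde\kappa|+2\max(|x|,|\tilde x|)\,|s-\tilde s| .
\end{equation}
\end{lem}
\begin{proof}
\emph{Existence.} Consider the convex cone of random variables $S=\mu V+\alpha H+a$ with $\|a\|\le\sqrt\kappa\alpha$. On it, $\E[SH]\ge(1-\sqrt\kappa)\alpha$. This shows that the cone is closed and does not contain the constant $1$. The strongly convex functional $\E\ell(S)$ therefore has a minimizer $S_0$ on the cone, and $\Gamma:=\ell'(S_0)\ne0$.

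Optimality gives $\E[\Gamma S]\ge0$ on the cone, with equality at $S_0$. Thus $\E[\Gamma V]=0$ and $\E[\Gamma H]\ge\sqrt\kappa\|\Gamma\|>0$. Write $S_0=\mu V+\alpha H+a$. We have $\alpha>0$, since otherwise $\Gamma$ is independent of $H$. Now
\[
0=\alpha\E[\Gamma H]+\E[\Gamma a]\ge(\sqrt\kappa\alpha-\|a\|)\|\Gamma\|\ge0 .
\]
Equality forces $a=-\lambda\Gamma$ for some $\lambda>0$, and gives \eqref{e:sys}.

\emph{Comparison.} Monotonicity of $\ell'$ gives $\E[(A/b-\tilde A/\tilde b)(\alpha T-\tilde\alpha\tilde T)]\le0$. By \eqref{e:N}, this reads
\begin{equation}\label{e:mono}
(\tilde\alpha/b)\,\E[A\tilde T]+(\alpha/\tilde b)\,\E[\tilde AT]\ge0 .
\end{equation}
So one term is nonnegative, say the first. Since
\[
\E[A\tilde T]=\tilde x\,\E[A(\tilde V-V)]-\kappa+\E[A\tilde A]
\]
and $|\tilde V-V|\le|\tilde s-s|$ by \eqref{e:coup}, we obtain \eqref{e:two}.

\emph{Uniqueness.} At equal parameters, \eqref{e:two} gives $A=\tilde A$. Then \eqref{e:mono} is an equality, and strict convexity gives $\alpha T=\tilde\alpha\tilde T$. Since $\E[TH]=\E[\tilde TH]=1-\kappa$, we get $\alpha=\tilde\alpha$. It follows that $x=\tilde x$ and $b=\tilde b$.

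Finally, suppose $\mu=0$. Then $A$ is independent of $V$, so $\E A=0$ and $\E[A(\alpha T-1)]=0$. This is impossible, because $A(\alpha T-1)<0$ wherever $A\ne0$.
\end{proof}

\section{Construction of the peaks}\label{a:con}

In this appendix we normalize by $\varrho$ instead of $\alpha$. With $(z,\varrho)$ as in \eqref{e:z} and $U\sim\pi_z$, put $A=a(\varrho U)/\varrho$, $T=U+A$ and $\psi=\psi_z(U)$. Define
\[
G_1=\E_z[AT],\qquad G_2=\xi z-\E_z[A\psi],\qquad G_3=\E_zA^2+\xi z^2-\kappa .
\]
Let $m$ be a primitive of $-a$. The first two equations of \eqref{e:sys} say that $(\mu,\alpha)$ is a critical point of
\[
\Phi=\E\,m(\mu V+\alpha H)-\tfrac12\kappa\alpha^2=\E_z m(\varrho U)-\tfrac12\varrho^2(\kappa-\xi z^2).
\]
The third says that $G_3=0$. Lemma \ref{l:psi} gives
\begin{equation}\label{e:grad}
\partial_z\Phi=\varrho^2G_2,\qquad \varrho\,\partial_\varrho\Phi=\varrho^2(G_3-G_1).
\end{equation}
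Hence, for $|z|<s$, the system \eqref{e:sys} is equivalent to $G_1=G_2=G_3=0$.

\subsection{Clipping profiles}
Let $\sg$ be the sign of $\kappa-\ks$. For compact intervals $I'\subset I\subset(0,\infty)$ and $h\ge0$, define
\[
P_{I,I',h}(v)=\arg\min_{t\in I}\big\{\tfrac12(t-v)^2+h\dist(t,I')\big\},\qquad
a^\sg_{I,I',h}(v)=\begin{cases}P_{I,I',h}(v)-v,&\sg=1,\\ P_{I,I',h}(-v),&\sg=-1.\end{cases}
\]
For $h=0$ the map $P_{I,I',h}$ is the projection onto $I$, and we write $a^\sg_I$ for the profile. For this profile and $\varrho=1$, put $Y=\sg U$, let $P$ be the projection of $Y$ onto $I$, and put $N=P-Y$. Then
\[
(T,A)=(P,N)\ \text{ if }\sg=1,\qquad (T,A)=(N,P)\ \text{ if }\sg=-1 .
\]

\begin{lem}\label{l:clip}
For each $\kappa\in(0,1)\setminus\{\ks\}$ there are $I=[u_1,u_2]$ with $0<u_1<u_2$, and $z\in(0,s)$, such that $a_I^\sg$ solves \eqref{e:sys} with $\varrho=1$. On either side of $\ks$, the ratio $u_2/u_1$ strictly increases as $\kappa$ moves toward $\ks$.
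\end{lem}
\begin{proof}
Given $q\ge1$ and $z\in[0,s]$, take $I=[\theta,q\theta]$, where $\theta\ge0$ minimizes the strictly convex function
\[
\E_zN^2=\E_z(\theta-Y)_+^2+\E_z(Y-q\theta)_+^2 .
\]
Optimality gives $\E_z[PN]=0$. So $G_1=0$ and $\E_zU^2=\E_zP^2+\E_zN^2$. Let $e(z,q)=\E_zA^2$. By the envelope theorem, $\partial_z\E_zN^2=-2\sg\E_z[N\psi]$. Hence $\partial_ze=-2\E_z[A\psi]$ for both signs. Define the continuous function
\[
\Delta_\kappa(q)=\min_{0\le z\le s}\big\{e(z,q)-\kappa(1-z^2/s^2)\big\}.
\]

First let $q=1$. If $\sg=1$, then $e\ge\operatorname{Var}U>\kappa(1-z^2/s^2)$ by \eqref{e:z}. If $\sg=-1$, then $\E_zY\le0$, so $\theta=0$ and $e=0$. Thus $\Delta_\kappa(1)$ has sign $\sg$.

As $q\to\infty$, the minimum of $\E_zN^2$ decreases to $\E_zY_-^2$; for the upper bound take $\theta=q^{-1/2}$. So $e\to\E_zU_-^2$, uniformly in $z$ by Dini's theorem. By \eqref{e:g2}, the limit of $\Delta_\kappa$ has sign $-\sg$. Choose a root $q>1$ of $\Delta_\kappa$ and a minimizer $z$. Then $G_3=0$.

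The $z$-derivative of the minimized function is $2G_2$. If $z=s$, then $A=0$ and this derivative is positive, a contradiction. So $0<\E_zA^2<1\le\E_zU^2$, which implies $P\neq0$ and $\theta>0$. If $z=0$, then $\psi$ is constant and $\E A=\E P>0$. The derivative is then negative, again a contradiction. Hence $z$ is interior and $G_2=0$.

Finally, let $\tilde\kappa>\kappa$ lie on the same side of $\ks$. Evaluating at the same $z$ gives $\Delta_{\tilde\kappa}(q)<0$. Since $\sg\Delta_{\tilde\kappa}$ is nonincreasing, every root $\tilde q$ of $\Delta_{\tilde\kappa}$ satisfies $\sg(\tilde q-q)<0$.
\end{proof}

\subsection{Perturbing a clipping profile}
Fix a solution from Lemma \ref{l:clip} and call its profile $a_0$. Let $\Xc$ be the Banach space of continuous functions with norm $\sup_v|a(v)|/(1+v^2)$. By \eqref{e:prof}, $0\le\xi'\le1/s^2$, so $1-\xi'z^2>0$. Put
\[
B_1=\E[P\psi\one_{N\ne0}],\quad B_2=\E[P^2\one_{N\ne0}],\quad
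\vartheta=\frac{B_1}{B_2}>0,\quad \vartheta_1=\vartheta+\frac{2\sg z\xi'}{1-\xi'z^2}.
\]

\begin{lem}\label{l:ift}
Near this solution, the equations $G=0$ define $(z,\varrho,\kappa)$ as a $C^2$ function of $a\in\Xc$. For some $D>0$, its derivative at $a_0$ in a direction $F=F(U)$ satisfies
\begin{equation}\label{e:der}
(1-\xi'z^2)\,d\kappa=2\sg\,\E[FN],\qquad D\,dz=\E\big[F(\psi-\vartheta P-\vartheta_1N)\big].
\end{equation}
\end{lem}
\begin{proof}
After the substitution $v=\varrho U$, each $G_i$ is a polynomial of degree at most two in $a$, with smooth weights of Gaussian decay. So $G$ is $C^2$.

Write $\sigma=d\log\varrho$. At fixed $U$,
\[
dA=F+\sigma(UA'-A)=F-\sigma P\one_{N\ne0}.
\]
Also $(AT)'=-\sg P\one_{N\ne0}$ and $2AA'=-2A+(1-\sg)P\one_{N\ne0}$. Let $K=\partial_zG_2$. Using $\E[PN]=0$ and $\E[A\psi]=\xi z$, we find
\begin{align*}
dG_1&=\E[F(P+N)]-B_2\sigma-\sg B_1\,dz,\\
dG_2&=-\E[F\psi]+B_1\sigma+K\,dz+z\xi'\,d\kappa,\\
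dG_3&=2\E[FA]+(1-\sg)(B_1\,dz-B_2\sigma)-(1-\xi'z^2)\,d\kappa .
\end{align*}
Setting these to zero and eliminating $\sigma$ gives \eqref{e:der} with $D=K-\sg B_1^2/B_2$. It remains to show $D>0$, which also justifies the implicit function theorem.

By \eqref{e:grad}, the Hessian of $\Phi$ in the coordinates $(z,\log\varrho)$ is the first matrix below. In the coordinates $(\mu,\alpha)$, with basis $(1,0),(\mu,\alpha)$ and $\omega=-A'$, it is the second:
\[
\begin{pmatrix}K&B_1\\B_1&\sg B_2\end{pmatrix},\qquad
\begin{pmatrix}\E[\omega V^2]&\E[\omega UV]\\ \E[\omega UV]&\sg B_2\end{pmatrix}.
\]
At a critical point, the two determinants have the same sign. The first equals $\sg B_2D$. If $\sg=-1$, the second is negative. If $\sg=1$, then $\omega=\one_{N\ne0}$, and $\E[AV]=0$ gives $\E[\omega UV]=\E[\omega PV]$. The second determinant is then positive, by strict Cauchy--Schwarz. In both cases $D>0$.
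\end{proof}

By Lemma \ref{l:psi}(ii), at least one of the inequalities
\begin{equation}\label{e:side}
\psi_z(\sg u_1)>\vartheta u_1,\qquad \psi_z(\sg u_2)<\vartheta u_2
\end{equation}
holds. Fix one that does, and call the corresponding end of $I$ (left or right) \emph{good}. Let $I_t=[u_1+t,u_2-t]$. Obtain $I^{\rm out}$ from $I_t$ by moving its right end outward by $\delta$. Obtain $I^{\rm in}$ from $I_t$ by moving its good end inward by $\delta$. Define
\[
a^{\rm out}=a^\sg_{I^{\rm out},I_t,u_2},\qquad a_t=a^\sg_{I_t},\qquad a^{\rm in}=a^\sg_{I_t,I^{\rm in},h}.
\]

\begin{lem}\label{l:peak}
Let $\kappa(a_0)\in\Dc$. There are $h,t_0,c,C>0$ such that, for all $t,\delta\in[0,t_0]$,
\[
\min\{z(a^{\rm out}),z(a^{\rm in})\}\ge z(a_t)+c\delta,
\]
and the following three numbers lie in $[c\delta,C\delta]$:
\[
\sg\big(\kappa(a_t)-\kappa(a^{\rm out})\big),\qquad
\sg\big(\kappa(a^{\rm in})-\kappa(a_t)\big),\qquad
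\sg\big(\kappa(a_{t+\delta})-\kappa(a_t)\big).
\]
\end{lem}
\begin{proof}
The differences $a^{\rm out}-a_t$, $a^{\rm in}-a_t$ and $a_{t+\delta}-a_t$ are bounded by $\delta$. Divided by $\delta$, they converge almost everywhere, as $(t,\delta)\to0$, to
\[
F^{\rm out}=\one_{Y>2u_2},\qquad
F^{\rm in}=\one_{u_1-h<Y<u_1}\ \text{ or }\ -\one_{u_2<Y<u_2+h},\qquad \operatorname{sign}N .
\]
The form of $F^{\rm in}$ is determined by the good end. Since the solution map is $C^1$, it suffices by dominated convergence to check the signs in \eqref{e:der} for these three limits.

The quantity $\E[FN]$ is negative for the first and positive for the other two. This gives the claims on $\kappa$.

Since $\kappa\in\Dc$, either $\sg=1$ or $\xi'=0$. Hence $\vartheta_1\ge\vartheta$. Where $F^{\rm out}\ne0$, we have $P=u_2$ and $N<-u_2$, so $\psi-\vartheta P-\vartheta_1N>0$. Where $F^{\rm in}\ne0$, we have $|N|<h$. For small $h$, \eqref{e:side} then shows that $\psi-\vartheta P-\vartheta_1N$ has the sign of $F^{\rm in}$. Thus $dz>0$ in both cases.
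\end{proof}

Since $\Qc'<0$, the three profiles form a peak of depth proportional to $\delta$. We now show that they can all come from one loss.

\subsection{Fitting the profiles into one loss}
\begin{lem}\label{l:glue}
Let $L_0\supset\dots\supset L_k$ and $J_0\supset\dots\supset J_{k'}$ be compact intervals in $(0,\infty)$, with $1$ in the interior of $L_k$. Take finitely many profiles of the forms $a^{+}_{L_{i-1},L_i,h}$ and $a^{-}_{J_{i-1},J_i,h}$, where $h\ge0$ may vary. For every $\eta>0$ there is $\ell\in\Lc$ such that each of these profiles is within $\eta$, in $\Xc$, of $a_{\lambda\ell}(\theta\,\cdot)/\theta$ for some $\lambda,\theta>0$.
\end{lem}
\begin{proof}
For $1$-Lipschitz functions, pointwise convergence implies convergence in $\Xc$. For $M\ge2$, define
\[
\varphi_M=\sum_{i=0}^kM^{-i}\dist(\cdot,L_i),\qquad
\chi_M=\sum_{i=1}^{k'}M^{-i}\dist(\cdot,J_i)\ \text{ on }J_0,
\]
with $\chi_M=+\infty$ outside $J_0$. Given $i\ge1$ and $h$, put $\Lambda=(h+M^{-1/2})M^i$ and let $M\to\infty$. In $\Lambda\varphi_M$ and $\Lambda\chi_M$, the weight of the $j$th term tends to $\infty$, $h$ or $0$ according as $j<i$, $j=i$ or $j>i$. Hence, pointwise,
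\[
\prox_{\Lambda\varphi_M}\to P_{L_{i-1},L_i,h},\qquad \prox_{\Lambda\chi_M}\to P_{J_{i-1},J_i,h}.
\]
Let $u_0=\min J_0$ and let $\chi_M^*$ be the convex conjugate. Consider the convex Lipschitz loss
\[
\ell_M(t)=\chi_M^*(-t)+u_0t+u_0\varphi_M(t).
\]

Since $\chi_M$ is $(2/M)$-Lipschitz on $J_0$, the sum of the first two terms is constant for $t\ge2/M$. So, for each $v$ and all large $M$, we have $\prox_{(\Lambda/u_0)\ell_M}(v)=\prox_{\Lambda\varphi_M}(v)$. This gives the profiles $a^+$, with $\theta=1$.

For $t<\min L_0$, we have $\ell_M(t)=\chi_M^*(-t)-\eps_Mt+\text{const}$, where $\eps_M\to0$. Take $\lambda=\theta=1/\Lambda$. As long as $(v+a)/\Lambda<\min L_0$, the value $a=a_{\lambda\ell_M}(\theta v)/\theta$ is characterized by
\[
a-\eps_M\in\partial\chi_M^*\big(-(v+a)/\Lambda\big),\qquad\text{that is,}\qquad a=\eps_M+\prox_{\Lambda\chi_M}(-v-\eps_M).
\]
The right side is bounded and $\Lambda\to\infty$, so the proviso holds for large $M$. This gives the profiles $a^-$.

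Fix a large $M$. The loss $\ell_M$ is constant near $1$. Convolve it with a narrow, smooth, compactly supported density, add a small multiple of $(t-1)^2$, and subtract a constant. The result lies in $\Lc$, and the finitely many profiles change arbitrarily little.
\end{proof}

Replacing $a$ by $\theta a(\cdot/\theta)$ multiplies $(\mu,\alpha)$ by $\theta$ and leaves $(\kappa,z)$ unchanged. It sends $a^\sg_{I,I',h}$ to $a^\sg_{\theta I,\theta I',\theta h}$. Lemmas \ref{l:sol} and \ref{l:ift} therefore have the following consequence. If a rescaling $a$ of some $a_{\lambda\ell}$ is close to $a_0$, then the point $(\kappa(a),\Qc(z(a)))$ lies on the graph of $\Rc_\ell$.

\begin{proof}[Proof of Proposition \ref{p:loc}]
Apply Lemma \ref{l:clip} at each $\kappa_j$, and rescale the resulting interval to the form $[q_j^{-1/2},q_j^{1/2}]$. On each side of $\ks$ the ratios $q_j$ are distinct, so these intervals are strictly nested around $1$.

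Apply Lemma \ref{l:peak} at each $\kappa_j$, with $t=0$ and $\delta$ small. The rescaled intervals $I^{\rm out}\supset I\supset I^{\rm in}$ still form one chain on each side of $\ks$. (If a side has no $\kappa_j$, use the single interval $[1/2,2]$.) Lemma \ref{l:glue} gives one loss whose curve passes arbitrarily close to all $3k$ points. The strict inequalities of Lemma \ref{l:peak} persist.
\end{proof}

\begin{proof}[Proof of the lower bound in Proposition \ref{p:num}]
Apply Lemma \ref{l:peak} at one interior point of $J$. Reduce $t_0$ so that all resulting ratios are interior to $J$ and all intervals share an interior point. Rescale that point to $1$.

Given $k$, use the $k$ triples with $t=jt_0/k$, $1\le j\le k$, and $\delta=ct_0/(3Ck)$. Their intervals form a chain, because $\delta\le t_0/(3k)$. Their central ratios $\kappa(a_t)$ are at least $ct_0/k=3C\delta$ apart, so the triples are disjoint. Lemma \ref{l:glue} gives a loss with $k$ disjoint peaks of depth at least $c'/k$, where $c'>0$ is independent of $k$. Take $k=\lfloor c'/\eps\rfloor$.
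\end{proof}

\begin{proof}[Proof of optimality in Proposition \ref{p:hol}]
Take any interior point $\kappa\ne\ks$ of the given subinterval, and its interval $I$ from Lemma \ref{l:clip}. Obtain $I'$ by moving the good end of $I$ inward by a small fixed amount. Put $F=a^\sg_{I,I',h}-a_0$ and let $h\downarrow0$.

We have $|F|\le h$ and $F/h\to\pm\one_{Y\in I\setminus I'}$ almost everywhere, with the plus sign for the left end. By \eqref{e:der} and \eqref{e:side}, $z$ increases by at least $ch$. Also $|N|\le h$ wherever $F\ne0$, so $\E[FN]=O(h^2)$. Since the solution map is $C^2$, $\kappa$ changes by $O(h^2)$. For each $h$, Lemma \ref{l:glue} approximates both points to within $h^2$ on the curve of one loss.
\end{proof}

For Remark \ref{r:dec}, replace $\varphi_M(t)$ by $(1-t)_+$ in Lemma \ref{l:glue}, and add a small multiple of $\log(1+e^{-t})$ instead of $(t-1)^2$. The profiles $a^-$ arise as before. Lemma \ref{l:ift} supplies the solutions, and the uniqueness argument of Lemma \ref{l:sol} used only strict convexity.

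\section{Bounds that hold for every loss}\label{a:up}
We return to the normalization of \eqref{e:N}, and write $\psi=\psi_s(V)$.

\begin{proof}[Proof of the upper bound and the limit in Proposition \ref{p:hol}]
By \eqref{e:prof}, $0\le s'\le s/(2\kappa)$, so $s$ is Lipschitz on $J$. By \eqref{e:stein}, $x$ is bounded there. Hence \eqref{e:two} gives $\|A-\tilde A\|\le C\sqrt{|\kappa-\tilde\kappa|}$.

By Lemma \ref{l:psi} and \eqref{e:coup}, the map $s\mapsto\psi_s(V_s)$ is Lipschitz into $L^2$. So $x=s\E[A\psi]/\kappa$ is H\"older-$1/2$, uniformly in $\ell$. The same then holds for
\begin{equation}\label{e:risk}
\Rc_\ell=\Qc\big(sx/\sqrt{1+x^2}\big).
\end{equation}
Finally, $\kappa|x|=s\,|\E[(A+H)\psi]|\le r\|A+H\|=r\sqrt{1-\kappa}$, and $\Qc(0)=1/2$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Proposition \ref{p:num}]
Each peak contributes at least $2\eps$ to the total variation, so it suffices to prove \eqref{e:tv}. By \eqref{e:risk}, it is enough to bound $\int_J|\dot x|\,d\kappa$, where a dot denotes $d/d\kappa$. Multiplying $\ell$ by a constant, we may assume $\ell'(0)=-1$. Let $\sg$ be the sign of $\kappa-\ks$ on $J$.

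\medskip\noindent\emph{Step 1: the differentiated equations.} Put $\tau=\dot b/b$ and $\sigma=\dot\alpha/\alpha$. From $A=-b\ell'(\alpha T)$ and \eqref{e:coup},
\[
\dot A=\tau(1-\omega)A-\omega(\sigma T+\dot W),\qquad \dot W=\dot xV+x\dot s\psi,\qquad\dot V=\dot s\psi .
\]
Define $d_1=\E[(1-\omega)A^2]$, $d_2=\E[\omega T^2]$, $d_3=\E[\omega V^2]$, and
\begin{gather*}
m_1=\E[(1-\omega)AT]=-\E[\omega AT],\\
m_2=\E[(1-\omega)AV]=-\E[\omega AV],\qquad m_3=\E[\omega TV].
\end{gather*}
Differentiating \eqref{e:N} gives $\E[A\dot A]=\frac12$, $-\E[T\dot A]=\frac12+x\dot s\E[A\psi]$ and $-\E[V\dot A]=\dot s\E[A\psi]$. In matrix form,
\begin{equation}\label{e:lin}
\underbrace{\begin{pmatrix}d_1&m_1&m_2\\-m_1&d_2&m_3\\-m_2&m_3&d_3\end{pmatrix}}_{\mathbf M}
\begin{pmatrix}\tau\\\sigma\\\dot x\end{pmatrix}=
\begin{pmatrix}\frac12+x\dot s\,\E[\omega A\psi]\\[2pt] \frac12+x\dot s\,\E[(A-\omega T)\psi]\\[2pt] \dot s\,\E[(A-x\omega V)\psi]\end{pmatrix}.
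\end{equation}
The quadratic form of $\mathbf M$ is $d_1\tau^2+\E[\omega(\sigma T+\dot xV)^2]$. Given $W$, the variable $V$ has a density. So the form is positive definite whenever $d_1,d_2>0$. This holds for $\ell\in\Lc$, because $0<\omega<1$. The implicit function theorem and uniqueness show that the solution is $C^1$, which justifies the differentiation.

All entries in \eqref{e:lin} other than the unknowns are bounded uniformly in $\ell$. By \eqref{e:stein}, $x\dot s\E[A\psi]=\dot s\kappa x^2/s\ge0$. By Cauchy--Schwarz, for $i=1,2$, the $i$th entry on the right is therefore at least $\frac12-C\sqrt{d_i}$. Likewise, the off-diagonal entries in row and column $i$ are at most $C\sqrt{d_i}$ in absolute value.

\medskip\noindent\emph{Step 2: compactness.} Let $\Kc$ be the set of all solutions $(\kappa,x,A)$ of \eqref{e:N} with $\kappa\in J$ and $A$ an arbitrary profile. By \eqref{e:stein} and Arzel\`a--Ascoli, $\Kc$ is compact under locally uniform convergence. Along a convergent sequence, $\omega$ converges weak-$*$ in $L^\infty$, so $\mathbf M$ is continuous on $\Kc$.

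Put $(X,X^\circ)=(A,T)$ if $\sg=1$, and $(X,X^\circ)=(T,A)$ if $\sg=-1$. Every element of $\Kc$ has the following three properties.

(a) \emph{$X$ takes both signs.} Let $\sg=1$ and suppose $A\ge0$. For every $t$,
\[
\kappa=-\E[A(tV+H)]\le\sqrt\kappa\,\|(tV+H)_-\|,
\]
which contradicts $\kappa>g(s)$. Let $\sg=-1$ and suppose $T\ge0$. Then $\kappa=\E A^2\ge\E W_-^2\ge g(s)$, again a contradiction. The cases $A\le0$ and $T\le0$ are the same, because symmetry of $H$ gives $g(s)=\min_t\E(tV+H)_+^2$.

(b) \emph{$AT>0$ somewhere.} Otherwise $\E[AT]=0$ forces $AT\equiv0$. By (a), $X$ is nonzero near both ends of the line. So the monotone function $X^\circ$ vanishes identically. Then $\omega\equiv0$ or $\omega\equiv1$, contrary to $\E\omega=\kappa$. In particular $A(0)=T(0)\ne0$, since a common zero would give $AT\le0$ everywhere.

(c) \emph{$d_2>0$ if $\sg=1$, and $d_1>0$ if $\sg=-1$.} Otherwise $X$ is constant on each of the sets $\{X^\circ>0\}$ and $\{X^\circ<0\}$. Each of these is empty or an unbounded interval. Since $A$ decreases and $T$ increases, (a) shows that $X$ and $X^\circ$ have opposite signs there. This contradicts (b).

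By (a), (b) and compactness, the zeros of $X$ over all of $\Kc$ lie in a compact subset of $\R\setminus\{0\}$. For a loss, $A$ vanishes at $1/\alpha$ and $T$ vanishes at $-b$. Therefore
\begin{equation}\label{e:scale}
c\le\alpha\le C\ \text{ if }\sg=1,\qquad c\le b\le C\ \text{ if }\sg=-1 .
\end{equation}

\medskip\noindent\emph{Step 3: the other scale is almost monotone.} Put $(i,\Lambda)=(1,b)$ if $\sg=1$, and $(i,\Lambda)=(2,\alpha)$ if $\sg=-1$. The $i$th unknown in \eqref{e:lin} is $\nu:=\dot\Lambda/\Lambda$. Let $\mathbf M_0$ be $\mathbf M$ without row and column $i$, and let $\mathbf m$ be the off-diagonal part of column $i$.

By (c), $\det\mathbf M_0\ge c$ on $\Kc$. Solving the other two equations of \eqref{e:lin} and substituting into the $i$th gives
\begin{equation}\label{e:schur}
|\dot x|\le C\big(1+|\mathbf m|\,|\nu|\big),\qquad
\tfrac12-C\sqrt{d_i}\ \le\ \frac{\det\mathbf M}{\det\mathbf M_0}\,\nu\ \le\ C .
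\end{equation}
If $d_i$ is below a small constant, this gives $\nu>0$, since $\det\mathbf M>0$. Otherwise $\det\mathbf M\ge c$ by (c) and compactness, so $|\nu|\le C$. In both cases $\nu\ge-C$.

\medskip\noindent\emph{Step 4: integration.} We bound $|\mathbf m|$ by a function of $\Lambda$ alone. We have $|A|+|T|\le C(1+|W|)$. Since $x$ is bounded and $\pi_s(v)\le Ce^{-v^2/4}$, we also have, for every $u\in\R$,
\[
\int(1+|u|+|v|)\,\pi_s(v)\,\phi(u-xv)\,dv\le Ce^{-|u|}.
\]
Parametrize the value $u$ of $W$ by $t=\alpha T$. Then
\[
u=t/\alpha+b\ell'(t),\qquad (1-\omega)\,du=dt/\alpha,\qquad \omega\,du=b\ell''(t)\,dt .
\]

If $\sg=1$, then $|u-1/\alpha|=|t-1|/\alpha+b|\ell'(t)|$. By \eqref{e:scale},
\[
|\mathbf m|\le\E\big[(1-\omega)|A|(|T|+|V|)\big]\le C\int b|\ell'(t)|\,e^{-b|\ell'(t)|}\,e^{-c|t-1|}\,dt .
\]
If $\sg=-1$, then $|u+b|=|t|/\alpha+b|\ell'(t)+1|$. By \eqref{e:scale},
\[
|\mathbf m|\le\E\big[\omega|T|(|A|+|V|)\big]\le C\int\frac{|t|}\alpha\,e^{-|t|/\alpha}\,e^{-c|\ell'(t)+1|}\,\ell''(t)\,dt .
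\]
In either case, call the right side $h_\ell(\Lambda)$.

The measures $e^{-c|t-1|}dt$ and $e^{-c|\ell'(t)+1|}\ell''(t)\,dt$ both have mass $2/c$, whatever the loss. Moreover, $ve^{-v}\le1$ and $\int_0^\infty ve^{-v}\,dv/v=1$. Hence
\[
\sup_\Lambda h_\ell(\Lambda)\le C,\qquad \int_0^\infty h_\ell(\Lambda)\,\frac{d\Lambda}\Lambda\le C .
\]
By Step 3, $|\nu|\le\nu+2C$. Since $\nu\,d\kappa=d\Lambda/\Lambda$, we conclude that
\[
\int_J|\mathbf m|\,|\nu|\,d\kappa\le\int_0^\infty h_\ell(\Lambda)\frac{d\Lambda}\Lambda+2C\sup h_\ell\le C' .
\]
With \eqref{e:schur}, this bounds $\int_J|\dot x|\,d\kappa$ uniformly in $\ell$.
\end{proof}

\end{document}
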